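\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\kr}{\mathsf{kr}_{\mathbf{D}}}
\newcommand{\ar}{\mathsf{ar}_{\mathbf{D}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Sharp Recoverability Thresholds for Hyperspectral Super-Resolution with Nonseparable Blurring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
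Hyperspectral super-resolution reconstructs an image cube from a spatially degraded copy and a spectrally degraded copy. For nonseparable blurring, Wang, Li, Gui, Du, and Fowler proved that a cube of low Tucker rank can be recovered exactly. Their conditions force each spatial rank $L_i$ to be at most the side length $m_i$ of the hyperspectral image divided by the Kronecker rank of the blur. We keep their hypothesis on the multispectral image and replace the other conditions by one that is necessary and sufficient. We then evaluate this condition for generic cubes by means of a new invariant of the blur, its aliasing rank. For almost every kernel whose rank is below the downsampling factor, the result decides recoverability at every Tucker rank. When the aliasing rank is moderately large, the threshold is exactly the counting bound $L_1L_2\le m_1m_2$. Nonseparable blurring can therefore make cubes recoverable that no separable blurring can. For the anisotropic Gaussian kernels used by Wang et al., their guarantee stops at $L_1,L_2\le3$, whereas the threshold is $L_1L_2\le1024$.
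\end{abstract}
\begin{IEEEkeywords}
Hyperspectral super-resolution, recoverability, Tucker decomposition, Kronecker rank, polyphase matrix.
\end{IEEEkeywords}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{A}{hyperspectral} image (HSI) resolves the spectrum of a scene finely but its geometry coarsely, and a multispectral image (MSI) does the opposite. Hyperspectral super-resolution (HSR) combines the two to obtain a super-resolution image (SRI) that is fine in both respects. The observations contain far fewer numbers than the SRI, so a model of the SRI is needed. A basic question about any model is whether it singles out the true image. This property is called \emph{recoverability}.

Matrix formulations of HSR (e.g., \cite{YYI,SBA}) treat the SRI as a list of pixel spectra. Tensor formulations also use its spatial structure. Recoverability has been proved for the canonical polyadic model \cite{KFS}, the Tucker model \cite{PUC}, and block-term models \cite{DFH,DF}, with extensions to inter-image variability \cite{BPU} and to unregistered images \cite{SSF}. Most of this theory assumes that the blur acts separately on rows and columns. For the Tucker model with such a blur, Pr\'evost et al.\ \cite{PUC} found a sharp limit: if the spectral rank exceeds the number of MSI bands, then neither spatial rank may exceed the corresponding side of the HSI. Methods that dispense with separability were given in \cite{KFS2,PUC}, but they need the spectral rank to be at most the number of MSI bands.

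Wang et al.\ \cite{WLG} addressed general blurring by expanding the spatial degradation as a sum of Kronecker products, and called the result the generalized tensor formulation (GTF-HSR). To our knowledge, their theorem is the strongest Tucker guarantee for nonseparable blurring that allows a large spectral rank. Its proof uses uniqueness of block-term decompositions \cite{Del}, and the spatial ranks it allows are inversely proportional to the number of Kronecker terms. This raises three questions. Is the loss real? Where is the true threshold? Which property of the kernel governs it?

We show that, for typical kernels, there is a gain rather than a loss. Our contributions are the following.
\begin{itemize}
\item Under the MSI hypothesis of \cite{WLG}, we give a necessary and sufficient condition for recovery. It applies to every spatial degradation, involves no genericity, and contains the theorem of \cite{WLG} (Thm.~\ref{th:det}).
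\item We introduce the aliasing rank of a degradation. We bound the generic rank of the linear map that decides recovery from below through the aliasing rank, and from above through the Kronecker rank, by the same explicit function (Thm.~\ref{th:rank}). The lower bound is the main technical result.
\item We deduce thresholds for generic SRIs (Thm.~\ref{th:main}). They classify all Tucker ranks for almost every kernel of rank below the downsampling factor. They reduce to the counting bound when the aliasing rank is moderately large.
\item We estimate the aliasing rank of an arbitrary convolution from its polyphase matrix. This gives the threshold for the anisotropic Gaussian kernels (AGKs) of \cite{WLG}.
\end{itemize}

Sec.~\ref{sec:back} fixes the model and recalls the existing guarantee. Sec.~\ref{sec:rec} states the recoverability results, Sec.~\ref{sec:ker} applies them to blurring kernels, and Sec.~\ref{sec:con} concludes. All proofs are in Sec.~\ref{sec:sup}.

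\section{Background}\label{sec:back}
\subsection{Tensors and Notation}
We follow the notation of \cite{WLG}. The mode-$n$ unfolding of a tensor $\mc Z$ is $\mb Z_{[n]}$, the mode-$n$ product is $\times_n$, and the Kronecker product is $\otimes$. For matrices we put $\langle\mb A,\mb B\rangle=\operatorname{tr}(\mb A^T\mb B)$, without conjugation even over $\CC$. The Tucker rank of $\mc Z\in\RR^{M_1\times M_2\times S}$ is the triple of ranks of its unfoldings. If it equals $(L_1,L_2,C)$, then
\begin{equation}\label{eq:tucker}
\mc Z=\mc G\times_1\mb U_1\times_2\mb U_2\times_3\mb U_3,\qquad
\mb Z_{[3]}=\mb U_3\mb G_{[3]}(\mb U_2\otimes\mb U_1)^T,
\end{equation}
with $\mc G\in\RR^{L_1\times L_2\times C}$ and factors of full column rank.

We consider only triples of positive integers that occur as Tucker ranks. Thus $L_i\le M_i$, $C\le S$, and each of the three numbers is at most the product of the other two. An SRI is \emph{generic} if $(\mc G,\mb U_1,\mb U_2,\mb U_3)$ has an absolutely continuous joint distribution. Its Tucker rank is then $(L_1,L_2,C)$ with probability~1.

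\subsection{GTF-HSR and the Existing Guarantee}
The HSI $\mc X\in\RR^{m_1\times m_2\times S}$ and the MSI $\mc Y\in\RR^{M_1\times M_2\times s}$ are given by
\begin{equation}\label{eq:model}
\mb X_{[3]}=\mb Z_{[3]}\mb D,\qquad \mb Y_{[3]}=\mb R\mb Z_{[3]} .
\end{equation}
Here $m_i<M_i$, $s<S$, the matrices $\mb D$ and $\mb R$ are known, and $\mb R$ has full row rank. The Kronecker rank $\kr$ is the least number of terms in an expansion
\begin{equation}
\mb D=\sum_{r=1}^{\kr}\big(\mb P_2^{(r)}\otimes\mb P_1^{(r)}\big)^T,\qquad \mb P_i^{(r)}\in\RR^{m_i\times M_i}.
\end{equation}
The degradation sends a single band $\mb W$ to $\mathsf D(\mb W)=\sum_r\mb P_1^{(r)}\mb W(\mb P_2^{(r)})^T$.

\begin{definition}[Recoverability]
Let $\mc Z$ have Tucker rank $(L_1,L_2,C)$, and let $C\le C'\le S$. A \emph{$C'$-solution} is a tensor of Tucker rank at most $(L_1,L_2,C')$ with the same HSI and MSI as $\mc Z$. We call $\mc Z$ \emph{$C'$-recoverable} if it is the only $C'$-solution.
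\end{definition}

The choice $C'=S$ leaves the spectral rank free, as in \cite{WLG}. The choice $C'=C$ is that of \cite{PUC}. In these terms, \cite[Thm.~3.2]{WLG} states that $\mc Z$ is $S$-recoverable with probability~1 if its core is generic, $L_1\le L_2C$, $L_2\le L_1C$, $S\ge3$, and
\begin{align}
\rank\mb Y_{[i]}&=L_i, && i=1,2,\label{eq:msi}\\
\rank\big[\mb P_i^{(1)}\mb U_i,\dots,\mb P_i^{(\kr)}\mb U_i\big]&=L_i\,\kr, && i=1,2.\label{eq:old}
\end{align}
The matrix in \eqref{eq:old} has $m_i$ rows, so this guarantee requires $L_i\le m_i/\kr$.

\subsection{Convolutional Blurring and AGK}\label{sec:agk}
Number pixels and kernel entries from zero. A kernel $\mb\Phi\in\RR^{\phi\times\phi}$, with $\phi\le M_1,M_2$, and a downsampling factor $d\geq2$ define
\begin{equation}\label{eq:conv}
\mathsf D(\mb W)[i,j]=\sum_{\xi,\eta=0}^{\phi-1}\mb\Phi[\xi,\eta]\,\mb W[di+\xi,dj+\eta].
\end{equation}
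In the \emph{periodic} model, $M_i=dm_i$ and indices wrap around. Up to a cyclic shift of the image, this is the model of \cite{WLG}. In the \emph{valid} model, $M_i\ge d(m_i-1)+\max\{\phi,d\}$, so no index leaves the image. In both models, a rank decomposition of $\mb\Phi$ shows that $\kr\le\rank\mb\Phi$. For the periodic model, equality is \cite[Prop.~3.1]{WLG}.

An AGK has size $\phi=2h+1$ and is determined by a positive-definite matrix $\mb\Lambda\in\RR^{2\times2}$. Up to normalization,
\begin{equation}\label{eq:agk}
\mb\Phi[h+\xi,h+\eta]=y_1^{\xi^2}y_2^{\eta^2}y_3^{\xi\eta},\qquad |\xi|,|\eta|\le h,
\end{equation}
where $y_1=e^{-\Lambda_{11}/2}$, $y_2=e^{-\Lambda_{22}/2}$, and $y_3=e^{-\Lambda_{12}}$. If $\Lambda_{12}=0$, the kernel is separable. Otherwise we call it \emph{oblique}. Every square submatrix of an oblique AGK on consecutive rows and columns is nonsingular, since rescaling its rows and columns gives a Vandermonde matrix with the distinct nodes $y_3^{\xi}$. In particular, $\rank\mb\Phi=\phi$.

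\section{Sharp Recoverability in GTF-HSR}\label{sec:rec}
We first reduce recoverability to the rank of one matrix. We then bound this rank for generic factors and derive the thresholds.

\subsection{A Deterministic Criterion}
The map $\mb G\mapsto\mathsf D(\mb U_1\mb G\mb U_2^T)$ has the matrix
\begin{equation}\label{eq:T}
\mb T=\mb D^T(\mb U_2\otimes\mb U_1)=\sum_{r=1}^{\kr}\mb P_2^{(r)}\mb U_2\otimes\mb P_1^{(r)}\mb U_1\in\RR^{m_1m_2\times L_1L_2}.
\end{equation}

\begin{theorem}\label{th:det}
Let $\mc Z$ be any SRI of Tucker rank $(L_1,L_2,C)$, and consider the condition
\begin{equation}\label{eq:hsi}
\rank\mb T=L_1L_2\qquad\text{or}\qquad C'=C=\rank\mb X_{[3]}=\rank\mb Y_{[3]}.
\end{equation}
\begin{enumerate}
\item If \eqref{eq:msi} and \eqref{eq:hsi} hold, then $\mc Z$ is $C'$-recoverable.
\item If \eqref{eq:hsi} fails, there are infinitely many $C'$-solutions.
\item If $\rank\mb Y_{[i]}<L_i$ and $m_i\kr<M_i$ for some $i\in\{1,2\}$, there are infinitely many $C'$-solutions.
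\end{enumerate}
\end{theorem}

The proof is in Sec.~\ref{pf:det}. Its first two parts adapt the subspace argument that \cite[Thm.~V.1]{PUC} uses for separable blurring. When \eqref{eq:msi} holds and $\mb T$ is injective, recovery is explicit. One takes any bases $\mb U_i$ of $\col\mb Y_{[i]}$ and computes $\mb Z_{[3]}=\mb X_{[3]}(\mb T^\dagger)^T(\mb U_2\otimes\mb U_1)^T$, where $\mb T^\dagger$ is the pseudo-inverse.

Thm.~\ref{th:det} contains \cite[Thm.~3.2]{WLG}. Indeed, \eqref{eq:old} provides matrices $\mb J_i$ such that $\mb J_i\mb P_i^{(r)}\mb U_i$ is the identity for $r=1$ and zero for $r>1$. Hence $(\mb J_2\otimes\mb J_1)\mb T=\mb I$. The harder question is how far beyond \eqref{eq:old} the matrix $\mb T$ stays injective.

\subsection{The Aliasing Rank}
The Kronecker rank alone cannot answer this question. For example, a kernel whose only nonzero entries are $\mb\Phi[0,0]$ and $\mb\Phi[d,d]$ has rank~2, but in the periodic model it sees no more than plain subsampling does. We therefore need a second invariant.

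\begin{definition}[Aliasing Rank]\label{def:ar}
A \emph{block form} of $\mb D$ consists of positive integers $d_1,d_2$, matrices $\mb F_i\in\CC^{M_i\times d_im_i}$, a linear map $\mathsf E$ on $\CC^{m_1\times m_2}$, and matrices $\mb H_{kl}\in\CC^{d_1\times d_2}$ such that
\begin{equation}\label{eq:block}
\mathsf E\big(\mathsf D(\mb F_1\mb V\mb F_2^T)\big)=\big(\langle\mb H_{kl},\mb V_{kl}\rangle\big)_{1\le k\le m_1,\;1\le l\le m_2}
\end{equation}
for every matrix $\mb V$ made of $m_1\times m_2$ blocks $\mb V_{kl}\in\CC^{d_1\times d_2}$. The \emph{aliasing rank} $\ar$ is the largest value of $\min_{k,l}\rank\mb H_{kl}$ over all block forms.
\end{definition}

For a convolution, one can take $(k,l)$ to be a spatial frequency of the HSI, and $\mb H_{kl}$ then weights the SRI components that alias to it (Sec.~\ref{sec:ker}). The definition also covers space-variant blurring. If each HSI pixel averages its own $d\times d$ cell with its own kernel, those kernels are the $\mb H_{kl}$ of a block form.

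\begin{proposition}\label{pr:ar}
For every $\mb D$, we have $\ar\le\kr$. Equality holds if, for $i=1,2$, the vertical stack of $\mb P_i^{(1)},\dots,\mb P_i^{(\kr)}$ has full row rank.
\end{proposition}

Both invariants enter through one function. For an integer $w\ge1$, put
\begin{equation}
z_0=0,\quad z_1=1,\quad z_{p+2}=wz_{p+1}-z_p,\qquad
J_p=\Big(\frac{z_{p+2}}{z_{p+1}},\frac{z_{p+1}}{z_p}\Big),
\end{equation}
so that $J_0=(w,\infty)$. For $w=1$ we use only $p=0$. For $w\ge2$ we use all $p\ge0$, and the endpoints of the open intervals $J_p$ decrease strictly to $\lambda_w=(w+\sqrt{w^2-4})/2$. Induction gives
\begin{equation}\label{eq:cassini}
z_{p+1}^2-z_pz_{p+2}=z_{p+1}^2+z_p^2-wz_pz_{p+1}=1.
\end{equation}

\begin{definition}[Capacity]\label{def:Q}
The pair $(L_1,L_2)$ is \emph{$w$-exceptional} if $L_i/m_i$ and $m_{i'}/L_{i'}$ lie in the same $J_p$, for some $p$ and some ordering $(i,i')$ of $\{1,2\}$. In that case $p$ and $i$ are unique, and we set
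\begin{equation}\label{eq:Q}
Q_w=L_1L_2-(z_{p+1}L_i-z_{p+2}m_i)(z_{p+1}L_{i'}-z_pm_{i'}).
\end{equation}
Otherwise we set $Q_w=\min\{L_1L_2,m_1m_2\}$. We also set $Q_0=0$.
\end{definition}

Both factors in parentheses in \eqref{eq:Q} are positive. Thus $Q_w=L_1L_2$ exactly when $L_1L_2\le m_1m_2$ and the pair is not $w$-exceptional. For $w=1$, we get $Q_1=\min\{L_1,m_1\}\min\{L_2,m_2\}$.

\begin{theorem}\label{th:rank}
For every $\mb D$ and almost every $(\mb U_1,\mb U_2)$,
\begin{equation}
Q_{\ar}\le\rank\mb T\le Q_{\kr}.
\end{equation}
The upper bound holds for all $(\mb U_1,\mb U_2)$.
\end{theorem}

Prop.~\ref{pr:ar} and Thm.~\ref{th:rank} are proved in Secs.~\ref{pf:ar} and~\ref{pf:rank}.

One special case of Thm.~\ref{th:rank} is known in another language. If the matrices $\mb P_i^{(r)}\mb U_i$ are jointly generic, then \eqref{eq:T} is a generic sum of Kronecker products. The rank of such a sum is governed by the theory of general quiver representations of Kac \cite{Kac} and Schofield \cite{Sch}. Maximal-rank results for this setting are due to Coskun, Huizenga, and Kopper \cite[Thm.~3.4]{CHK} and to Reineke \cite[Prop.~3.4]{Rei}. Gesmundo, Lysikov, and Steffan \cite{GLS} studied the rank as a quantum max-flow, and both the value \eqref{eq:Q} and our proof of the upper bound come from their work.

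That setting corresponds to $\mb H_{kl}=\mb I$ for all $k,l$. What we add is that the lower bound persists when the $m_1m_2$ matrices $\mb H_{kl}$ are \emph{arbitrary and unrelated}, subject only to a bound on their ranks. This lets us treat a given kernel, whose response changes with frequency or position and need not be generic.

\subsection{Recoverability of a Generic SRI}
For a generic SRI, hypothesis \eqref{eq:msi} is almost surely equivalent to
\begin{equation}\label{eq:bal}
L_1\le sL_2\quad\text{and}\quad L_2\le sL_1
\end{equation}
(see Sec.~\ref{pf:main}). Define
\begin{equation}
N=\begin{cases}C,&\text{if }C'=C\le s,\\ L_1L_2,&\text{otherwise.}\end{cases}
\end{equation}
In the setting of \cite{WLG}, where $C'=S$, we always have $N=L_1L_2$.

\begin{theorem}\label{th:main}
Let $\mb D$ be any spatial degradation, and let $\mc Z$ be a generic SRI of Tucker rank $(L_1,L_2,C)$. The following hold with probability~1.
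\begin{enumerate}
\item If \eqref{eq:bal} holds and $N\le Q_{\ar}$, then $\mc Z$ is $C'$-recoverable.
\item If $N>Q_{\kr}$, there are infinitely many $C'$-solutions.
\item If $L_i>sL_{3-i}$ and $m_i\kr<M_i$ for some $i$, there are infinitely many $C'$-solutions.
\end{enumerate}
\end{theorem}

The sufficient and necessary conditions meet in two broad situations. In both corollaries below, the probability of recoverability is 1 when the stated condition holds and 0 when it fails.

\begin{corollary}[Complete Classification]\label{co:class}
Suppose that $\ar=\kr=w$ and $wm_i<M_i$ for $i=1,2$. A generic SRI is $C'$-recoverable if and only if
\begin{equation}
L_1\le sL_2,\qquad L_2\le sL_1,\qquad N\le Q_w .
\end{equation}
\end{corollary}

\begin{corollary}[Counting Threshold]\label{co:count}
Let $\nu=\max\{m_1/m_2,m_2/m_1\}$, and suppose that $\ar\ge\sqrt{s\nu+3}$. A generic SRI whose ranks satisfy \eqref{eq:bal} is $C'$-recoverable if and only if
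\begin{equation}
N\le m_1m_2 .
\end{equation}
\end{corollary}

These results are proved in Sec.~\ref{pf:main}. Condition \eqref{eq:old} allows at most $m_1m_2/\kr^2$ unknowns per band, whereas Cor.~\ref{co:count} allows $m_1m_2$. The corollary also allows $L_1>m_1$. By Thm.~\ref{th:det}, no separable degradation makes an SRI with $L_1>m_1$ $S$-recoverable.

\begin{remark}\label{rem:msi}
The hypothesis $m_i\kr<M_i$ in part~3 cannot be dropped. Take a nonsingular $d\times d$ kernel in the periodic model, so that $\ar=d$, and let $dL_2\le m_2$. Thm.~\ref{th:rank}, with $M_1=dm_1$ in place of $L_1$, shows that $\mathsf D$ is almost surely injective on all matrices with rows in $\col\mb U_2$. Then $\rank\mb Y_{[2]}=L_2$ suffices for recovery, however large $L_1$ is.
\end{remark}

\section{Consequences for Blurring Kernels}\label{sec:ker}
\subsection{The Aliasing Rank of a Convolution}
The polyphase matrix of $\mb\Phi$, a standard object in multirate filtering \cite{Vai}, is the $d\times d$ polynomial matrix
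\begin{equation}
\mb H(\zeta,\omega)[a,b]=\sum_{i,j\ge0}\mb\Phi[a+di,b+dj]\,\zeta^i\omega^j,\qquad 0\le a,b<d,
\end{equation}
where $\mb\Phi$ is extended by zero.

\begin{proposition}\label{pr:ker}
For every kernel $\mb\Phi$,
\begin{equation}\label{eq:poly}
\ar\ge\min_{\zeta^{m_1}=\omega^{m_2}=1}\rank\mb H(\zeta,\omega)\quad\text{(periodic)},\qquad
\ar\ge\max_{\zeta,\omega\in\CC}\rank\mb H(\zeta,\omega)\quad\text{(valid)}.
\end{equation}
In particular, the following hold.
\begin{enumerate}
\item In both models, $\ar=\kr=\rank\mb\Phi$ for every kernel with $\phi\le d$.
\item Let $w\le\phi$. In both models, $\ar\ge\min\{w,d\}$ for $\mb\Phi=\mb\Phi_1\mb\Phi_2^T$ and almost all $\mb\Phi_1,\mb\Phi_2\in\RR^{\phi\times w}$. If $w\le d$, this gives $\ar=\kr=w$.
\item Every oblique AGK has $\ar\ge\min\{\phi,d\}$ in the valid model and $\ar\ge\min\{\phi,2d-\phi\}$ in the periodic model.
\item In the periodic model, an AGK of any size has $\ar\ge\min\{\phi,d-1\}$ for almost every $\mb\Lambda$.
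\end{enumerate}
\end{proposition}

The proof is in Sec.~\ref{pf:ker}. By part~2, Cor.~\ref{co:class} applies to almost every kernel of rank $w<d$, whatever its size. Other boundary rules, such as zero padding, reduce to the valid model once the HSI pixels affected by the boundary are discarded. The sufficient conditions then hold with the reduced values of $m_1$ and $m_2$.

\subsection{Comparison with the Existing Guarantee}
The anisotropic experiments of \cite{WLG} use four oblique $9\times9$ AGKs, with $d=8$ and $m_1=m_2=32$. Here $\kr=9$, so \eqref{eq:old} requires $L_1,L_2\le3$. On the other hand, Prop.~\ref{pr:ker} gives $\ar\ge7$, and Cor.~\ref{co:count} specializes as follows.

\begin{corollary}\label{co:agk}
Consider the periodic model with any oblique $9\times9$ AGK, $d=8$, $m_1=m_2=32$, and $s\le46$. A generic SRI whose ranks satisfy \eqref{eq:bal} is $S$-recoverable with probability~1 if $L_1L_2\le1024$, and with probability~0 otherwise.
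\end{corollary}

Table~\ref{tab} evaluates the formulas for a six-band MSI. For the rank-2 kernel, the entries at $L_2=13$ and $L_2=20$ lie below the counting bound because of the intervals $J_0=(2,\infty)$ and $J_1=(3/2,2)$. By Cor.~\ref{co:class}, they cannot be increased.

\begin{table}[ht]
\centering
\caption{Largest $L_1$ covered by each guarantee for $M_i=256$, $m_i=32$, $s=6$, and $C=8$. The entries for \cite{WLG} are the upper limits imposed by \eqref{eq:old}. A dash means that no $L_1$ is covered.}
\label{tab}
\begin{tabular}{llcccccc}
\toprule
Kernel & Guarantee & $L_2=3$ & 8 & 13 & 16 & 20 & 32\\
\midrule
Generic, rank 1 & \cite{PUC} & 18 & 32 & 32 & 32 & 32 & 32\\
\midrule
Generic, rank 2 & \cite{WLG} & 16 & 16 & 16 & 16 & -- & --\\
 & Cor.~\ref{co:class} & 18 & 48 & 64 & 64 & 48 & 32\\
\midrule
Oblique $9\times9$ AGK & \cite{WLG} & 3 & -- & -- & -- & -- & --\\
 & Cor.~\ref{co:agk} & 18 & 48 & 78 & 64 & 51 & 32\\
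\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}
We replaced the sufficient condition of \cite{WLG} on the HSI by an exact one and evaluated it for generic images through the aliasing rank. For almost every kernel of rank below the downsampling factor, this decides recoverability at every Tucker rank. For kernels of moderately large aliasing rank, it shows that, under the MSI hypothesis of \cite{WLG}, one HSI pixel per spatial unknown is necessary and sufficient.

The results concern noiseless data and known degradations. Two cases are not fully decided. The first is $Q_{\ar}<N\le Q_{\kr}$, which can occur only if $\ar<\kr$. The second is $L_i>sL_{3-i}$ with $m_i\kr\ge M_i$, where Remark~\ref{rem:msi} shows that recovery can still be possible.

\section{Supplemental Material}\label{sec:sup}
\subsection{Proof of Thm.~\ref{th:det}}\label{pf:det}
Put $\mb K=\mb U_3\mb G_{[3]}$, which has rank $C$. Then $\mb X_{[3]}=\mb K\mb T^T$ and $\rank\mb Y_{[3]}=\rank\mb R\mb K$. A tensor with mode-3 unfolding $\hat{\mb K}(\mb U_2\otimes\mb U_1)^T$ is a $C'$-solution exactly when
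\begin{equation}\label{eq:K}
\rank\hat{\mb K}\le C',\qquad \mb R(\hat{\mb K}-\mb K)=\mb 0,\qquad(\hat{\mb K}-\mb K)\mb T^T=\mb 0 .
\end{equation}

\emph{Part 1.} Let $\hat{\mc Z}$ be a $C'$-solution. For $i=1,2$, the space $\col\hat{\mb Z}_{[i]}$ has dimension at most $L_i$ and contains $\col\mb Y_{[i]}$. The latter equals $\col\mb U_i$ by \eqref{eq:msi}. Hence $\col\hat{\mb Z}_{[i]}=\col\mb U_i$, and $\hat{\mc Z}$ has the form above.

If $\mb T$ is injective, \eqref{eq:K} gives $\hat{\mb K}=\mb K$. Otherwise the second alternative of \eqref{eq:hsi} holds. The row spaces of $\mb K$ and $\hat{\mb K}$ then have dimension at most $C$ and contain the $C$-dimensional row space of $\mb R\mb K$, so they coincide. Since $\rank\mb K\mb T^T=C$, right multiplication by $\mb T^T$ is injective on this space. Again $\hat{\mb K}=\mb K$.

\emph{Part 2.} There are nonzero vectors with $\mb R\mb n=\mb 0$ and $\mb T\mb g=\mb 0$. For every real $\tau$, the matrix $\hat{\mb K}=\mb K+\tau\mb n\mb g^T$ satisfies the two equations in \eqref{eq:K} and has rank at most $C+1$. This settles the case $C'>C$. If $C'=C$, then $\rank\mb R\mb K<C$ or $\rank\mb K\mb T^T<C$. We may accordingly choose $\mb n\in\col\mb K$ or $\mb g\in\col\mb K^T$, and either choice gives $\rank\hat{\mb K}\le C$.

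\emph{Part 3.} Since $m_i\kr<M_i$, some $\mb v\ne\mb 0$ satisfies $\mb P_i^{(r)}\mb v=\mb 0$ for all $r$. Since $\col\mb Y_{[i]}\subsetneq\col\mb Z_{[i]}$, some $\mb f$ satisfies $\mb f^T\mb Y_{[i]}=\mb 0$ and $\mb f^T\mb Z_{[i]}\ne\mb 0$. The tensors $\mc Z\times_i(\mb I+\tau\mb v\mb f^T)$, $\tau\in\RR$, are distinct. They have Tucker rank at most $(L_1,L_2,C)$ and the same HSI and MSI as $\mc Z$. \qed

\subsection{Proof of Prop.~\ref{pr:ar}}\label{pf:ar}
Take a block form in which every $\mb H_{kl}$ has rank at least $w$. The vectors $\mb a\in\CC^{d_1m_1}$ with $\mb P_1^{(r)}\mb F_1\mb a=\mb 0$ for all $r$ form a subspace of codimension at most $m_1\kr$. For such a vector, apply \eqref{eq:block} to $\mb V=\mb a\mb b^T$ with $\mb b$ arbitrary. This shows that its blocks satisfy $\mb H_{k1}^T\mb a_k=\mb 0$ for all $k$. These equations have rank at least $m_1w$, so $w\le\kr$.

Now suppose that the stacks have full row rank. Order their rows by the pairs $(k,r)$, where $(k,r)$ denotes row $k$ of $\mb P_i^{(r)}$, and let $\mb F_i$ be right inverses. Then entry $(k,l)$ of $\mathsf D(\mb F_1\mb V\mb F_2^T)$ is $\sum_r\mb V_{kl}[r,r]$. This is a block form in which every $\mb H_{kl}$ is the identity of order $\kr$. \qed

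\subsection{Proof of Thm.~\ref{th:rank}}\label{pf:rank}
We prove three lemmas for the lower bound and one for the upper bound. We work over $\CC$, where ``generic'' means ``on a nonempty Zariski-open set.''

We use the following standard facts about constructible sets \cite{Har}. The dimension of a finite union is the largest dimension of its members, and a morphism does not increase dimension. If a set maps into a set of dimension $a$ with all fibers of dimension at most $b$, then it has dimension at most $a+b$. The Grassmannian of $t$-planes in $\CC^L$ has dimension $t(L-t)$. The $L_1\times L_2$ matrices of rank $t$ form a set of dimension $t(L_1+L_2-t)$.

In the first three lemmas, $m_1,m_2,L_1,L_2,w$ are arbitrary positive integers, and the $\mb H_{kl}\in\CC^{d_1\times d_2}$ are fixed matrices of rank at least $w$. Let $\mb A\in\CC^{d_1m_1\times L_1}$ have row blocks $\mb A_k\in\CC^{d_1\times L_1}$, and let $\mb B\in\CC^{d_2m_2\times L_2}$ have row blocks $\mb B_l\in\CC^{d_2\times L_2}$. Define
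\begin{equation}
\mathsf T_{\mb A,\mb B}:\CC^{L_1\times L_2}\to\CC^{m_1\times m_2},\qquad
\mb G\mapsto\big(\langle\mb H_{kl},\mb A_k\mb G\mb B_l^T\rangle\big)_{k,l}.
\end{equation}
Let $\kappa$ be the dimension of its kernel for generic $(\mb A,\mb B)$, and put
\begin{equation}
q(x,t)=x^2+wxt+t^2,\qquad f(x,t)=(m_1+m_2)x+(L_1+L_2)t-q(x,t).
\end{equation}

As in \cite{Sch,CHK}, we sort kernel elements by rank and count dimensions. For varying $\mb H_{kl}$, however, kernel elements are no longer given as homomorphisms of Kronecker modules. We use instead the largest linear dependence along a column of the array $(\mb H_{kl})$ and the largest along a row. The point of the first lemma is that the smaller of these two numbers obeys the constraints from both sides.

\begin{lemma}\label{le:count}
If $\kappa\ge1$, there are integers $x,t$ with $\kappa\le f(x,t)-m_1m_2$ and
\begin{equation}\label{eq:con}
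0\le x\le m_i,\qquad 0\le t\le L_i,\qquad q(x,t)\le m_ix+L_it,\qquad i=1,2.
\end{equation}
\end{lemma}

\begin{proof}
For $\mb W\in\CC^{d_1m_1\times t}$ and $\mb W'\in\CC^{d_2m_2\times t}$, with row blocks $\mb W_k$ and $\mb W'_l$, define
\begin{align*}
\delta_1(\mb W)&=m_1-\min_l\dim\spn\{\mb H_{kl}^T\mb W_k:1\le k\le m_1\},\\
\delta_2(\mb W')&=m_2-\min_k\dim\spn\{\mb H_{kl}\mb W'_l:1\le l\le m_2\}.
\end{align*}
The spans are taken in the matrix spaces $\CC^{d_2\times t}$ and $\CC^{d_1\times t}$. Both numbers are unchanged when the argument is multiplied on the right by an invertible matrix. Put $c_i(j,t)=j(wt-m_i+j)$.

\emph{Step 1: the set $\{\delta_i=j\}$ has codimension at least $c_i(j,t)$.} By symmetry, take $i=1$. If $\delta_1(\mb W)=j$, there are an index $l$ and a set $I$ of $m_1-j$ indices such that
\[
\mb H_{kl}^T\mb W_k\in\spn\{\mb H_{k'l}^T\mb W_{k'}:k'\in I\}\qquad\text{for all }k\notin I .
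\]
Fix $l$, $I$, and the blocks indexed by $I$. The linear map $\mb W_k\mapsto\mb H_{kl}^T\mb W_k$ has rank at least $wt$. So each of the $j$ remaining blocks is confined to a subspace of codimension at least $wt-(m_1-j)$. There are finitely many pairs $(l,I)$, and the claim follows.

\emph{Step 2: constraints on generic factors.} Fix $j$ and $1\le t\le L_1$. Consider the pairs $(\mb A,\col\mb E)$ such that $\mb E\in\CC^{L_1\times t}$ has rank $t$ and $\delta_1(\mb A\mb E)=j$. For fixed $\mb E$, the linear map $\mb A\mapsto\mb A\mb E$ is surjective. By Step~1, these pairs form a set of dimension at most
\[
d_1m_1L_1-c_1(j,t)+t(L_1-t).
\]
If $c_1(j,t)>t(L_1-t)$, a generic $\mb A$ therefore occurs in no such pair. The same reasoning applies to $\mb B$.

The inequality $c_i(j,t)\le t(L_i-t)$ is the same as $q(j,t)\le m_ij+L_it$. Hence there is a nonempty Zariski-open set $\Omega$ of pairs $(\mb A,\mb B)$ on which the kernel has dimension $\kappa$ and the following holds. For all $t\geq1$ and all $\mb E_i\in\CC^{L_i\times t}$ of rank $t$, the numbers $j_1=\delta_1(\mb A\mb E_1)$ and $j_2=\delta_2(\mb B\mb E_2)$ satisfy
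\begin{equation}\label{eq:ji}
q(j_i,t)\le m_ij_i+L_it,\qquad i=1,2.
\end{equation}

\emph{Step 3: counting kernel elements.} Consider the triples $(\mb A,\mb B,\mb G)$ with $(\mb A,\mb B)\in\Omega$, $\mb G\ne\mb 0$, and $\mathsf T_{\mb A,\mb B}(\mb G)=\mb 0$. They form a vector bundle over $\Omega$ with its zero section removed, of dimension $\dim\Omega+\kappa$. For each triple, let $t=\rank\mb G$, write $\mb G=\mb E_1\mb E_2^T$ with $t$ columns in each factor, and define $j_1,j_2$ as above. These numbers do not depend on the factorization. The value of $(t,j_1,j_2)$ divides the triples into finitely many constructible classes. Fix a class of dimension $\dim\Omega+\kappa$.

We bound the fiber of this class over a fixed $\mb G=\mb E_1\mb E_2^T$. By Step~1, $\mb A$ lies in a set of codimension at least $c_1(j_1,t)$. Given $\mb A$, the kernel equations read
\[
\langle\mb H_{kl}^T\mb A_k\mb E_1,\;\mb B_l\mb E_2\rangle=0\qquad\text{for all }k,l.
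\]
For each $l$, they impose at least $m_1-j_1$ independent linear conditions on $\mb B_l$, because $\mb B_l\mapsto\mb B_l\mb E_2$ is surjective. Different values of $l$ involve different blocks. The fiber thus has dimension at most $\dim\Omega-c_1(j_1,t)-m_2(m_1-j_1)$. Letting $\mb G$ vary gives
\[
\kappa\le t(L_1+L_2-t)-c_1(j_1,t)-m_2(m_1-j_1)=f(j_1,t)-m_1m_2 .
\]
Counting the same class with $\mb B$ chosen first gives $\kappa\le f(j_2,t)-m_1m_2$.

Take $x=\min\{j_1,j_2\}$. Then $\kappa\le f(x,t)-m_1m_2$ and $0\le x\le j_i\le m_i$. The function $y\mapsto q(y,t)-m_iy-L_it$ is convex. It is nonpositive at $y=0$ because $t\le L_i$, and at $y=j_i$ by \eqref{eq:ji}. It is therefore nonpositive at $y=x$, for both values of $i$.
\end{proof}

\begin{lemma}\label{le:root}
If $L_1^2+m_1^2-wL_1m_1\le1$, then $\mathsf T_{\mb A,\mb B}$ has generic rank $\min\{L_1L_2,m_1m_2\}$.
\end{lemma}

\begin{proof}
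We must show that $\kappa\le\max\{0,L_1L_2-m_1m_2\}$. By Lemma~\ref{le:count}, it suffices to prove that
\begin{equation}\label{eq:arith}
f(x,t)\le\max\{L_1L_2,m_1m_2\}
\end{equation}
for all integers $x,t$ satisfying \eqref{eq:con}. This numerical claim and its hypotheses are invariant under the exchange $(x,m_1,m_2)\leftrightarrow(t,L_1,L_2)$. We may therefore assume that $L_1L_2\le m_1m_2$. If $t=0$, then $f-m_1m_2=-(m_1-x)(m_2-x)\le0$.

Let $t\ge1$, and put
\[
u=x+\frac{L_1}{m_1}t,\qquad v=x+\frac{m_1}{L_1}t,\qquad\theta=uv-q(x,t).
\]
Then $u,v>0$, and the hypothesis of the lemma gives
\[
\theta=\frac{L_1^2+m_1^2-wL_1m_1}{L_1m_1}\,xt\le\frac{xt}{L_1m_1}.
\]
We have $m_1x+L_1t=m_1u$. We also have $m_2x+L_2t\le m_2v$, because $L_1L_2\le m_1m_2$. Hence \eqref{eq:con} gives $u(v-m_1)\le\theta$ and $v(u-m_2)\le\theta$, and so
\[
L_1(v-m_1)\le\frac{xt}{m_1x+L_1t},\qquad m_1(u-m_2)\le\frac{xt}{L_1x+m_1t}.
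\]
The first fraction is less than 1, because $xt<q(x,t)\le m_1x+L_1t$. The second is less than 1, because $1\le t\le L_1$. Both left-hand sides are integers. It follows that $v\le m_1$ and $u\le m_2$. Consequently,
\[
f(x,t)-m_1m_2\le m_1u+m_2v-uv+\theta-m_1m_2=\theta-(m_1-v)(m_2-u)\le\theta .
\]
Finally, $x<v\le m_1$ and $t\le L_1$, so $\theta<1$. Since $f(x,t)$ is an integer, \eqref{eq:arith} follows.
\end{proof}

The remaining sizes are reduced to Lemma~\ref{le:root} by a splitting of $(L_1,m_1)$ that goes back to Kac \cite{Kac} (see also \cite[Lemma~2.6]{GLS}).

\begin{lemma}\label{le:lower}
The generic rank of $\mathsf T_{\mb A,\mb B}$ is at least $Q_w$.
\end{lemma}

\begin{proof}
The generic rank is the maximum rank, so one suitable pair $(\mb A,\mb B)$ is enough.

Suppose first that $L_1\ge m_1$. Then only the ordering $(i,i')=(1,2)$ can occur in Def.~\ref{def:Q}. If $w\ge2$ and $L_1/m_1\le\lambda_w$, the pair is not exceptional and $L_1^2+m_1^2-wL_1m_1\le0$, so Lemma~\ref{le:root} applies. Otherwise, there is a $p$ with
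\[
\frac{z_{p+2}}{z_{p+1}}\le\frac{L_1}{m_1}<\frac{z_{p+1}}{z_p}.
\]
Put $\alpha=z_{p+1}L_1-z_{p+2}m_1\ge0$ and $\beta=z_{p+1}m_1-z_pL_1>0$. By \eqref{eq:cassini},
\[
(L_1,m_1)=\alpha\,(z_{p+1},z_p)+\beta\,(z_{p+2},z_{p+1}).
\]
Divide the $L_1$ columns of $\mb A$ and the $m_1$ indices $k$ into $\alpha+\beta$ groups with these sizes. Let $\mb A_k$ vanish outside the columns of the group that contains $k$. After splitting the rows of $\mb G$ in the same way, $\mathsf T_{\mb A,\mb B}$ becomes a direct sum of $\alpha+\beta$ maps of the same type, all with the same $\mb B$.

By \eqref{eq:cassini}, Lemma~\ref{le:root} applies to each summand, except that a group with $z_0=0$ indices has rank zero. Finitely many generic conditions can be met simultaneously, so we can attain the rank
\begin{equation}\label{eq:sum}
\alpha\min\{z_{p+1}L_2,\,z_pm_2\}+\beta\min\{z_{p+2}L_2,\,z_{p+1}m_2\}.
\end{equation}
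If $\alpha=0$ or $m_2/L_2\notin J_p$, the pair is not exceptional. In this case the minima that contribute are all attained by their first entries or all by their second, and \eqref{eq:sum} equals $\min\{L_1L_2,m_1m_2\}=Q_w$. In the remaining case the pair is exceptional, and \eqref{eq:sum} equals
\[
\alpha z_pm_2+\beta z_{p+2}L_2=L_1L_2-\alpha(z_{p+1}L_2-z_pm_2)=Q_w .
\]

The case $L_2\ge m_2$ follows by exchanging the two modes. Finally, let $L_1<m_1$ and $L_2<m_2$. By the first case, some pair $(\mb A,\mb B)$ with $m_1$ and $m_2$ columns gives an injective map. Deleting columns preserves injectivity, so the rank $L_1L_2=Q_w$ is attained.
\end{proof}

The last lemma is the castling argument of \cite{GLS}, which we include for completeness.

\begin{lemma}\label{le:upper}
For all $\mb A^{(r)}\in\CC^{m_1\times L_1}$ and $\mb B^{(r)}\in\CC^{m_2\times L_2}$, the map $\mb G\mapsto\sum_{r=1}^w\mb A^{(r)}\mb G(\mb B^{(r)})^T$ has rank at most $Q_w$.
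\end{lemma}

\begin{proof}
Only exceptional pairs need an argument. By symmetry, let $L_1/m_1$ and $m_2/L_2$ lie in $J_p$. We show by induction on $p$ that the kernel has dimension at least
\begin{equation}\label{eq:null}
(z_{p+1}L_1-z_{p+2}m_1)(z_{p+1}L_2-z_pm_2).
\end{equation}
Let $\mb A$ be the vertical stack of the $\mb A^{(r)}$, and let $\mb B=[\mb B^{(1)},\dots,\mb B^{(w)}]$. For $p=0$, the kernel contains all $\mb G$ with $\mb A\mb G=\mb 0$. These form a space of dimension at least $(L_1-wm_1)L_2$, as required.

For $p\ge1$, we have $L_1<wm_1$ and $m_2<wL_2$. The kernel is smallest for generic matrices, so we may assume that $\mb A$ is injective and $\mb B$ is surjective. Put
\[
L_1'=m_1,\qquad m_1'=wm_1-L_1,\qquad L_2'=wL_2-m_2,\qquad m_2'=L_2 .
\]
Choose $\tilde{\mb A}^{(r)}\in\CC^{m_1'\times L_1'}$ such that $[\tilde{\mb A}^{(1)},\dots,\tilde{\mb A}^{(w)}]$ has kernel $\col\mb A$. Choose $\tilde{\mb B}^{(r)}\in\CC^{m_2'\times L_2'}$ whose vertical stack has column space $\ker\mb B$. Consider the tuples of $m_1\times L_2$ matrices $\mb N_1,\dots,\mb N_w$ with
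\[
\sum_r\tilde{\mb A}^{(r)}\mb N_r=\mb 0,\qquad\sum_r\mb N_r(\mb B^{(r)})^T=\mb 0 .
\]
The first equation says that $\mb N_r=\mb A^{(r)}\mb G$ for a unique $\mb G$. The second says that $\mb N_r=\mb G'(\tilde{\mb B}^{(r)})^T$ for a unique $\mb G'$. The space of such tuples is thus isomorphic both to the original kernel and to the kernel of $\mb G'\mapsto\sum_r\tilde{\mb A}^{(r)}\mb G'(\tilde{\mb B}^{(r)})^T$.

The ratios $L_1'/m_1'$ and $m_2'/L_2'$ are the images of the original ratios under $y\mapsto1/(w-y)$, which maps $J_p$ onto $J_{p-1}$. The recurrence gives
\[
z_pL_1'-z_{p+1}m_1'=z_{p+1}L_1-z_{p+2}m_1,\qquad z_pL_2'-z_{p-1}m_2'=z_{p+1}L_2-z_pm_2 .
\]
The induction hypothesis now yields \eqref{eq:null}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{th:rank}]
The upper bound is Lemma~\ref{le:upper} applied to \eqref{eq:T}. For the lower bound, assume that $w=\ar\ge1$, and take a block form attaining this value. With $\mb U_1=\mb F_1\mb A$ and $\mb U_2=\mb F_2\mb B$, equation \eqref{eq:block} gives
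\[
\mathsf E\big(\mathsf D(\mb U_1\mb G\mb U_2^T)\big)=\mathsf T_{\mb A,\mb B}(\mb G).
\]
By Lemma~\ref{le:lower}, $\rank\mb T\ge Q_w$ for some complex pair $(\mb U_1,\mb U_2)$. Some minor of $\mb T$ of order $Q_w$ is therefore a nonzero polynomial in the entries of $\mb U_1$ and $\mb U_2$. Its real zeros form a set of Lebesgue measure zero.
\end{proof}

\subsection{Proofs of Thm.~\ref{th:main} and Its Corollaries}\label{pf:main}
It suffices to argue for Lebesgue-almost all parameters. For almost all factors, the $\mb U_i$ have full column rank, Thm.~\ref{th:rank} applies, and $\mb R\mb U_3$ has rank $c=\min\{s,C\}$. Fix such factors.

Write $\mb R\mb U_3=\mb R_1\mb R_2$, where $\mb R_1$ has $c$ independent columns and $\mb R_2$ has $c$ independent rows. The tensor $\mc Y$ has the same Tucker rank as $\mc G\times_3\mb R_2$. The map $\mc G\mapsto\mc G\times_3\mb R_2$ is a linear surjection onto $\RR^{L_1\times L_2\times c}$, so all unfoldings of the image have full rank for almost every $\mc G$. Since $L_i\le CL_{3-i}$ and $C\le L_1L_2$, we obtain
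\begin{equation}\label{eq:ranks}
\rank\mb Y_{[i]}=\min\{L_i,sL_{3-i}\}\quad(i=1,2),\qquad\rank\mb Y_{[3]}=\min\{s,C\}.
\end{equation}
Likewise, $\mb X_{[3]}=\mb U_3\mb G_{[3]}\mb T^T$ has rank $\min\{C,\rank\mb T\}$ for almost every $\mc G$. Therefore, almost surely,
\begin{equation}\label{eq:equiv}
\eqref{eq:msi}\iff\eqref{eq:bal},\qquad\qquad\eqref{eq:hsi}\iff\rank\mb T\ge N .
\end{equation}
Each part of Thm.~\ref{th:main} now follows from the corresponding part of Thm.~\ref{th:det}, together with Thm.~\ref{th:rank}, \eqref{eq:ranks}, and \eqref{eq:equiv}.

Under the hypotheses of Cor.~\ref{co:class}, the three parts cover all Tucker ranks, which proves that corollary.

For Cor.~\ref{co:count}, put $w=\ar$, so that $w\ge2$. Since $\lambda_w+\lambda_w^{-1}=w$ and $\lambda_w\ge1$,
\[
\lambda_w^2=w^2-2-\lambda_w^{-2}\ge w^2-3\ge s\nu .
\]
A $w$-exceptional pair would satisfy $(L_i/m_i)(m_{i'}/L_{i'})>\lambda_w^2$. But \eqref{eq:bal} bounds this product by $s\nu$. Hence $Q_w=\min\{L_1L_2,m_1m_2\}$, and $\mb T$ has this rank almost surely. Since $N\le L_1L_2$, the claim follows from \eqref{eq:equiv} and Thm.~\ref{th:det}. \qed

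\subsection{Proof of Prop.~\ref{pr:ker}}\label{pf:ker}
Choose distinct nodes $\zeta_1,\dots,\zeta_{m_1}$ and distinct nodes $\omega_1,\dots,\omega_{m_2}$ in $\CC$. In the periodic model, take them to be the $m_1$th and the $m_2$th roots of unity. Index the columns of $\mb F_1$ by the pairs $(k,a')$ with $0\le a'<d$. For $0\le a<d$, let $\mb F_1[di+a,(k,a')]$ equal $\zeta_k^i$ if $a=a'$, and zero otherwise. Define $\mb F_2$ in the same way from the $\omega_l$. Then $\mb W=\mb F_1\mb V\mb F_2^T$ has the entries
\[
\mb W[di+a,dj+b]=\sum_{k,l}\zeta_k^i\omega_l^j\,\mb V_{kl}[a,b].
\]
In the periodic model, this formula respects the wrapping of indices. Substitution into \eqref{eq:conv} gives
\[
\mathsf D(\mb W)[i,j]=\sum_{k,l}\zeta_k^i\omega_l^j\,\langle\mb H(\zeta_k,\omega_l),\mb V_{kl}\rangle .
\]
Inverting the two Vandermonde matrices yields a block form with $\mb H_{kl}=\mb H(\zeta_k,\omega_l)$. This proves \eqref{eq:poly} in the periodic model. In the valid model, let $g$ be a minor of $\mb H$ of largest order that is not the zero polynomial. Then $\prod_{k,l}g(\zeta_k,\omega_l)$ is a nonzero polynomial in the nodes, and we choose distinct nodes at which it does not vanish.

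For the four special cases, recall that $\ar\le\kr\le\rank\mb\Phi$.

\emph{Part 1.} Here $\mb H$ is $\mb\Phi$ padded with zeros.

\emph{Part 2.} Let $n=\min\{w,d\}$. At each fixed $(\zeta,\omega)$, the leading minor of $\mb H$ of order $n$ is a polynomial in $(\mb\Phi_1,\mb\Phi_2)$. It equals 1 when $\mb\Phi=\operatorname{diag}(\mb I_n,\mb 0)$, so it is nonzero almost everywhere. Only finitely many points $(\zeta,\omega)$ are needed in \eqref{eq:poly}.

\emph{Part 3.} By part~1, we may assume that $\phi>d$. The matrix $\mb H(0,0)$ is the leading $d\times d$ block of $\mb\Phi$. If $\phi<2d$, then moreover $\mb H(\zeta,\omega)[a,b]=\mb\Phi[a,b]$ for $\phi-d\le a,b<d$ and all $\zeta,\omega$, which is a block of order $2d-\phi$. Both blocks are nonsingular by Sec.~\ref{sec:agk}. For $\phi\ge2d$, the periodic bound is trivial.

\emph{Part 4.} Let $n=\min\{h,\lfloor(d-1)/2\rfloor\}$, and fix roots of unity $\zeta,\omega$. The integers $\xi$ with $|\xi|\le n$ are distinct modulo $d$, and each is the unique element of least absolute value in its residue class. Take the submatrix of $\mb H(\zeta,\omega)$ on the rows $h+\xi$ and the columns $h+\eta$, reduced modulo $d$, for $|\xi|,|\eta|\le n$. Divide row $\xi$ by $y_1^{\xi^2}$ and column $\eta$ by $y_2^{\eta^2}$.

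By \eqref{eq:agk}, the resulting entries are polynomials in $y_1$, $y_2$, and $y_3^{\pm1}$. At $y_1=y_2=0$, the matrix becomes $(y_3^{\xi\eta})$ with its rows and columns multiplied by roots of unity. This is nonsingular for positive $y_3\ne1$. Its determinant is thus a nonzero Laurent polynomial in $(y_1,y_2,y_3)$, and it vanishes only on a null set of $\mb\Lambda$. There are finitely many pairs $(\zeta,\omega)$ in \eqref{eq:poly}, and $2n+1\ge\min\{\phi,d-1\}$. \qed

\end{document}
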